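\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Shuffling versus grouping in distributed VQE: a speedup threshold and an optimal shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shuffle-QUDIO trains a variational quantum eigensolver (VQE) on $K$ quantum processors by giving each one a fresh random $1/K$ share of the Hamiltonian terms at every step. A processor can then merge the commuting terms in its share. We ask how much of the $K$-fold speedup survives when grouping is done optimally. For molecular Hamiltonians with $n$ qubits and $\Theta(n^4)$ terms, we prove that the speedup is $\Theta((1+x)/\ln(\ee+x))$, where $x=K\ln n/n$, for all $K\le n^3/\ln n$. It therefore stays bounded until $K$ passes $n/\ln n$. If all two-body terms are present and $K=o(n/\ln n)$, every processor needs asymptotically as many groups as the whole Hamiltonian. The same speedup law holds for estimating the terms of a share by arbitrary adaptive single-copy measurements. We then construct a different shuffle, from slopes over a finite field, that has asymptotically the same gradient variance bound and achieves linear speedup up to $K=n$. Finally, we determine the optimal trade-off between variance and number of groups over all unbiased allocation rules, for every $K$.
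\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The variational quantum eigensolver (VQE) \cite{peruzzo} approximates the ground state energy of a molecule by training a parameterized circuit. Measurement is one of its main costs, since a molecular Hamiltonian on $n$ qubits generically has $\Theta(n^4)$ Pauli terms and each gradient evaluation involves all of them.

Two ways of lowering this cost concern us. Operator grouping measures commuting terms together. It reduces the number of measurement settings to $O(n^3)$ \cite{gokhale} and, with better groups, to $\Theta(n^2)$, which is optimal \cite{bbo}. Finite projective planes give about $n^2/2$ settings \cite{inoue}, and fermionic classical shadows reach the same order, up to a logarithm, by randomization \cite{shadows}. Distributed optimization instead divides the terms among $K$ processors \cite{qudio,losada}. In Shuffle-QUDIO, due to Qian, Du and Tao \cite{qian}, the division is redrawn uniformly at random before each local update, which makes every local gradient unbiased.

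Qian, Du and Tao combine the two methods by letting each processor group the terms it has been dealt. In simulations of $\mathrm{H}_2$ they find that the benefit of grouping shrinks as $K$ grows, and they attribute this partly to small shares being harder to group. This suggests two questions. How many commuting groups does a random share of a molecular Hamiltonian need? And if it needs many, is that an unavoidable price of unbiased, low-variance local gradients?

Existing results leave a polynomial gap. A commuting group has $O(n^2)$ terms \cite{bbo,hastings}, so a share needs $\Omega(n^2/K)$ groups. Restricting a grouping of the whole Hamiltonian gives $O(n^2)$ groups, and greedily collecting terms with disjoint indices gives $O(n^3/K)$. At $K=n$ these bounds allow any speedup from $1$ to $n$. Similarly, the commutation index, which controls general single-copy measurements \cite{cchl,king}, is known for the set of all Majorana monomials of a fixed degree \cite{hastings,anschuetz}. To our knowledge it has not been determined for random subsets.

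We answer both questions. Theorem \ref{thm:law} finds the number of groups and the commutation index of a random share up to constant factors. The speedup is bounded for $K=O(n/\ln n)$, is of order $\ln n/\ln\ln n$ at $K=n$, and is of order $K/n$ for $K\ge n^{1+\delta}$. Theorem \ref{thm:shots} shows that this law also governs the number of shots. The loss is avoidable, however. Theorem \ref{thm:slope} gives an unbiased rule, the slope shuffle, with speedup $\Theta(K)$ for $K\le n$ and a variance bound within a factor $1+O(1/n)$ of that of the uniform shuffle. Theorem \ref{thm:tradeoff} gives the full trade-off between variance and number of groups, and shows that the slope shuffle is optimal up to constants for $K\le n^2$.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:uniform} analyzes the uniform shuffle, Section \ref{sec:slope} presents the slope shuffle and its optimality, and Section \ref{sec:dis} discusses the scope of the results. The proofs are in the appendices.

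\section{Preliminary}\label{sec:prelim}

Consider an even number $n$ of spin orbitals, with Majorana operators $\gamma_1,\dots,\gamma_n,\bar\gamma_1,\dots,\bar\gamma_n$. Let $\Lambda$ be the set of ordered pairs $(e,f)$ of two-element subsets of $[n]$. For $i=(e,f)$ with $e=\{a<b\}$ and $f=\{c<d\}$, put $H_i=\gamma_a\gamma_b\bar\gamma_c\bar\gamma_d$. With real orbitals, the quartic part of a molecular Hamiltonian has the form \cite{zhao}
\begin{equation}
H=\sum_{i\in\T}\alpha_iH_i,\qquad \T\subseteq\Lambda,\qquad M=|\T|.
\end{equation}
We leave out the quadratic terms, of which there are at most $n^2$. Under the Jordan--Wigner, parity or Bravyi--Kitaev transformation, each $H_i$ is an $n$-qubit Pauli string up to sign. Terms $(e,f)$ and $(e',f')$ commute if $|e\cap e'|+|f\cap f'|$ is even and anticommute otherwise.

Throughout, $n$ is large and $M\ge cn^4$ for a fixed $c>0$, on which implied constants may depend. This includes $\T=\Lambda$ and the set of terms allowed by spin conservation, for which $M/|\Lambda|\to3/8$.

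\subsection{Operator grouping}

For $S\subseteq\Lambda$, let $\chi(S)$ be the least number of mutually commuting groups into which $S$ can be partitioned. With a fixed number of shots per group, the time needed to measure $S$ is proportional to $\chi(S)$. We also use the unnormalized commutation index
\begin{equation}
\beta(S)=\max_\rho\sum_{i\in S}\Tr(\rho H_i)^2,
\end{equation}
where $\rho$ ranges over states. A commuting group has a joint eigenstate, so it has at most $\beta(S)$ members. Hence
\begin{equation}\label{eq:chibeta}
\chi(S)\,\beta(S)\ge|S|.
\end{equation}
The single-processor baseline is essentially known \cite{hastings,inoue}. Appendix \ref{app:basic} gives a short proof in our notation.

\begin{lemma}\label{lem:base}
Both $\chi(\T)$ and $\beta(\T)$ are at most $(1+o(1))n^2/2$. By Eq.~(\ref{eq:chibeta}), both are therefore $\Theta(n^2)$.
\end{lemma}

\subsection{Allocation rules in distributed VQE}

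An \emph{allocation rule} is a random partition of $\T$ into shares $S_1,\dots,S_K$, with $K\ge2$, drawn afresh at each local step from a shared seed. Its \emph{speedup} is $\chi(\T)/\max_k\chi(S_k)$, which is at most $K$. Shuffle-QUDIO uses the \emph{uniform shuffle}: $K$ divides $M$, and the partition is uniform among those with equal shares.

Write $p=1/K$. We call a rule \emph{$\lambda$-balanced} if $\Pr(i\in S_k)=p$ for all $i$ and $k$, and
\begin{equation}\label{eq:balanced}
\Var\Big(\sum_{i\in S_k}v_i\Big)\le\lambda\,p(1-p)\|v\|^2\qquad\text{for all $k$ and all }v\in\mathbb{R}^{\T}.
\end{equation}
This is a guarantee on gradients that holds for every ansatz. Indeed, let $L_i(\bm\theta)=\alpha_i\Tr(\rho(\bm\theta)H_i)$, $L=\sum_iL_i$ and $\bm g_k=\sum_{i\in S_k}\nabla L_i$. Applying the definition to each coordinate gives
\begin{equation}\label{eq:grad}
\E[K\bm g_k]=\nabla L,\qquad \E\|K\bm g_k-\nabla L\|^2\le\lambda(K-1)\sum_{i\in\T}\|\nabla L_i\|^2 .
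\end{equation}
A vector $v$ supported on one term shows that $\lambda\ge1$. The uniform shuffle has $\lambda=M/(M-1)$, and it attains equality in Eq.~(\ref{eq:grad}) at stationary points of $L$.

\section{Speedup of the uniform shuffle}\label{sec:uniform}

\subsection{Number of groups}

Define
\begin{equation}
x=\frac{K\ln n}{n},\qquad s(x)=\frac{1+x}{\ln(\ee+x)}.
\end{equation}

\begin{theorem}\label{thm:law}
Let $2\le K\le n^3/\ln n$. With probability $1-O(1/n)$, all shares of the uniform shuffle satisfy
\begin{equation}\label{eq:law}
\chi(S_k)=\Theta\Big(\frac{n^2}{s(x)}\Big),\qquad \beta(S_k)=\Theta\Big(\frac{n^2s(x)}{K}\Big).
\end{equation}
In particular, the speedup is $\Theta(s(x))$. If $K=o(n/\ln n)$, then with probability $1-O(1/n)$ all shares satisfy
\begin{equation}\label{eq:nogain}
\chi(S_k)\ge(1-o(1))\frac{M}{|\Lambda|}\,\chi(\T).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:law}. For $\T=\Lambda$ and $K=o(n/\ln n)$ the speedup is $1+o(1)$: keeping only a random $1/K$ of the terms removes a vanishing fraction of the groups, however the survivors are regrouped. For the spin-conserving terms the speedup in this range is at most $8/3+o(1)$.

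The threshold reflects two ways of forming groups. A large group of the whole Hamiltonian leaves about $n^2/K$ terms in a share. A group chosen after seeing the share can exploit fluctuations, but these contribute only $O(n\ln n)$ terms. The two quantities meet at $K\approx n/\ln n$.

On the technical side, the lower bound needs a sampling inequality that is uniform over all quantum states. Such inequalities underlie restricted isometry theorems, including Liu's for Pauli measurements \cite{liu}. The version we use adapts three known ideas: the decomposition by scales of Haviv and Regev \cite{haviv}, the entropic descent with which Burstein, Iosevich and Krause save a logarithm for Fourier matrices \cite{bik}, and the matrix update from online learning of quantum states \cite{online}. The upper bound just above the threshold needs a different argument, because almost the entire share must be covered by atypically large groups.

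\subsection{Number of shots}

Counting groups ignores more general measurements and uneven shot allocation. We consider one cost measure for each.

Let $N_\epsilon(S)$ be the least number of copies of an unknown state $\rho$ from which each $\Tr(\rho H_i)$, $i\in S$, can be estimated with mean squared error at most $\epsilon^2$. The copies are measured one at a time, by arbitrary POVMs that may depend on $S$ and on earlier outcomes.

If only the energy of the share is wanted, a standard figure of merit is \cite{crawford}
\begin{equation}
V(S)=\min\Big(\sum_g\|\alpha_g\|\Big)^2 .
\end{equation}
The minimum is over partitions of $S$ into commuting groups $g$, and $\alpha_g$ is the coefficient vector restricted to $g$. With $N$ shots optimally divided among the groups, and ignoring rounding, $V(S)/N$ is the variance of the energy estimate in the maximally mixed state.

\begin{theorem}\label{thm:shots}
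Suppose that Eq.~(\ref{eq:law}) holds for all shares. Then $N_\epsilon(\T)/N_\epsilon(S_k)=\Theta(s(x))$ for all $k$ and all $0<\epsilon\le1/8$. If also $\max_i\alpha_i^2=O(\|\alpha\|^2/M)$, then $V(\T)/\sum_kV(S_k)=\Theta(s(x))$.
\end{theorem}

The proof is in Appendix \ref{app:shots}. Both comparisons give each processor the same shot budget as the single machine, so ideal parallelization would give the ratio $K$.

\section{Slope shuffle for VQE}\label{sec:slope}

The obvious remedy is to fix an optimal grouping and shuffle whole groups. This restores the speedup but weakens the variance guarantee. Taking $v$ in Eq.~(\ref{eq:balanced}) to be the indicator of the largest group shows that such a rule has $\lambda=\Omega(n^2)$. The next rule has $\lambda=1+O(1/n)$.

\subsection{Algorithm description}\label{sec:alg}

Let $q$ be the least prime with $q\ge n$, so that $q=(1+o(1))n$. Before each local update, every processor performs the following steps using the shared seed.
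\begin{enumerate}
\item \textbf{Labeling}. Draw independent uniform bijections $\pi,\pi':[q]\to\F_q$. The \emph{slope} of a term $(\{a,b\},\{c,d\})$ is
\begin{equation}
\pm\frac{\pi'(c)-\pi'(d)}{\pi(a)-\pi(b)}\in\F_q^*/\{\pm1\}.
\end{equation}
There are $B=(q-1)/2$ slopes.
\item \textbf{Dealing}. Number the slopes $0,\dots,B-1$ in uniformly random order. Place each term at an independent uniform point of $[j,j+1)$, where $j$ is the number of its slope. Processor $k$ takes the terms placed in $[(k-1)B/K,kB/K)$.
\item \textbf{Grouping}. For $m\in\{1,\dots,(q-1)/2\}$ and $t\in\F_q$, the \emph{line} $(m,t)$ consists of the terms $(e,f)$ for which $\pi'(f)=m\pi(e)+t$ as sets. Measure together the assigned terms that lie on the same line.
\end{enumerate}
Exactly two affine maps send $\pi(e)$ onto $\pi'(f)$, and their multipliers are opposite. Each term therefore lies on exactly one line, and the terms of a given slope lie on $q$ lines. Two terms on a line have $|e\cap e'|=|f\cap f'|$, so they commute. The local updates and synchronization of Shuffle-QUDIO are unchanged, and no extra communication is needed.

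The lines play the role of the finite-geometry groups of Ref.~\cite{inoue}, and random relabeling of Majorana operators is familiar from Ref.~\cite{shadows}. The additional step is to deal parallel lines together, which is what controls the variance.

\subsection{Variance and optimality analysis}

\begin{theorem}\label{thm:slope}
For every $K\ge2$, the slope shuffle is $\lambda$-balanced with $\lambda=\big(\frac{q-1}{q-3}\big)^2$, and its shares always satisfy
\begin{equation}
\chi(S_k)\le\frac{q(q-1)}{2K}+2q .
\end{equation}
\end{theorem}

The speedup is thus $\Theta(K)$ for $K\le n$. For $\T=\Lambda$ and $K=o(n/\ln n)$ it is $(1-o(1))K$, against $1+o(1)$ for the uniform shuffle. The proof, in Appendix \ref{app:slope}, analyzes a product of two hash functions by Fourier transform, as in Pagh's sketch for matrix products \cite{pagh}.

The speedup of the slope shuffle stops growing at $K\approx n$. The next theorem shows that this plateau is unavoidable at bounded $\lambda$.

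\begin{theorem}\label{thm:tradeoff}
For all $K\ge2$ and $\lambda\ge2$, the minimum of $\E\max_k\chi(S_k)$ over $\lambda$-balanced allocation rules is
\begin{equation}\label{eq:tradeoff}
\Theta\Big(1+\frac{n^2}{K}+\frac{n^3}{n^2+\lambda K}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:tradeoff}. For $n\ll K\le n^2$, linear speedup is possible if and only if $\lambda=\Omega(n)$. Table \ref{tab:summary} compares the uniform shuffle with the best rule of bounded variance. The optimum is attained by the slope shuffle for $K\le n^2$ and by the uniform shuffle for $n^2\le K\le n^3/\ln n$.

\begin{table}[h]
\caption{Order of the speedup. Here $\delta>0$ is fixed.}\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{lcccc}
 & $K\le n/\ln n$ & $K=n$ & $n^{1+\delta}\le K\le n^2$ & $n^2\le K\le n^3/\ln n$\\
\hline
Uniform shuffle & $1$ & $\ln n/\ln\ln n$ & $K/n$ & $K/n$\\
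Best $2$-balanced rule & $K$ & $n$ & $n$ & $K/n$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion}\label{sec:dis}

Compared with one optimally grouped processor, the uniform shuffle gains only a constant factor until there are more than $n/\ln n$ processors. The slope shuffle recovers linear speedup up to $K=n$ with essentially the same guarantee on local gradients, and no rule of bounded variance does better by more than a constant factor for $K\le n^2$.

These statements concern the cost of one local step and the first two moments of its gradient, and we make no claim about the convergence rate of training. They are asymptotic in $n$, so they do not predict the size of the effect for $\mathrm{H}_2$ or LiH. They also allow general commuting groups, which require entangling measurement circuits. Under qubit-wise commutation the single-processor baseline is different.

Two extensions remain open. Molecular coefficients vary widely in size, while the second part of Theorem \ref{thm:shots} assumes that the largest is comparable to their root mean square. A version for general coefficients would be useful. Also, a processor that needs only the energy of its share could tailor a non-Clifford measurement, such as an orbital rotation, to the coefficients. Theorem \ref{thm:shots} does not cover that combination.

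\appendix

\bigskip
Appendix \ref{app:basic} proves the baseline bounds. Appendices \ref{app:law}, \ref{app:shots}, \ref{app:slope} and \ref{app:tradeoff} prove the four theorems in order.

\section{Proof of Lemma \ref{lem:base}}\label{app:basic}

The lines of Section \ref{sec:alg} give $\chi(\T)\le q(q-1)/2=(1+o(1))n^2/2$.

For $\beta$ we follow the Lov\'asz theta argument of Ref.~\cite{hastings}. Let $P,Q$ range over all four-element subsets of the $N=2n$ Majorana operators. Let $H_P$ be the corresponding monomial, and put $\mu_P=\Tr(\rho H_P)$. The matrix $X_{PQ}=\mu_P\mu_Q\,\mathrm{Re}\Tr(\rho H_PH_Q)$ is positive semidefinite, has trace $\|\mu\|^2$, and vanishes when $|P\cap Q|$ is odd. If $C$ is symmetric and $C_{PQ}=1$ whenever $|P\cap Q|$ is even, then
\begin{equation}
\|\mu\|^4=\Big(\Tr\rho\sum_P\mu_PH_P\Big)^2\le\sum_{P,Q}X_{PQ}=\Tr(CX)\le\lambda_{\max}(C)\|\mu\|^2 .
\end{equation}
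So $\beta(\T)\le\lambda_{\max}(C)$.

The matrices $(C_j)_{PQ}=\binom{|P\cap Q|}{j}$ have five common eigenspaces, indexed by $r=0,\dots,4$. The eigenvalue of $C_j$ on the $r$-th is $\binom{4-r}{j-r}\binom{N-j-r}{4-j}$, which is zero for $j<r$ \cite{godsil}. Fix $\zeta>0$ and take
\begin{equation}
C=C_0-aC_1+2aC_2-bC_3+(4b-8a)C_4,\qquad a=\frac{(1+\zeta)N}{16},\quad b=\frac{(1+2\zeta)N^2}{32}.
\end{equation}
Its entries equal $1$ at intersection sizes $0$, $2$ and $4$. To leading order, its eigenvalues for $r=0,1,2,3$ are $-\zeta N^4/24$, $-(1+\zeta)N^4/96$, $-\zeta N^3/16$ and $-(1+2\zeta)N^3/32$, so they are negative for large $n$. The last eigenvalue is $4b-8a\le(1+2\zeta)n^2/2$. Since $\zeta$ is arbitrary, the lemma follows. \qed

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

Each share is a uniform subset $S\subseteq\T$ of size $pM$. We prove the upper bounds on $\beta(S)$ and $\chi(S)$ in Eq.~(\ref{eq:law}), each with failure probability $O(n^{-4})$. The two lower bounds then follow from Eq.~(\ref{eq:chibeta}), and a union bound covers the $K\le n^3$ shares.

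\subsection{Upper bound on the commutation index}

\begin{lemma}[Sampling uniformly over states]\label{lem:sampling}
Let $0<\varepsilon\le1/3$, $t>0$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:sampling}
\beta(S)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac{\ee^t-1}{t}\,p\,\beta(\T)+\frac{45n\varepsilon^{-2}\ln(4M+2)+6\ln(1/\delta)}{t}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Encoding a state.} Fix $\rho$, and put $\mu_i=\Tr(\rho H_i)$ and $a_j=2^{-j}$. Maintain a state $\sigma=\ee^A/\Tr\ee^A$, starting from $A=0$, and run stages $j=1,2,\dots$. In stage $j$, as long as some $i\in\T$ has $|\mu_i-\Tr(\sigma H_i)|>\varepsilon a_j$, replace $A$ by $A+\xi\varepsilon a_jH_i$, where $\xi$ is the sign of $\mu_i-\Tr(\sigma H_i)$. This procedure does not depend on $S$.

By the Golden--Thompson inequality and then Hoeffding's lemma, an update changes the relative entropy $D(\rho\|\sigma)$ by at most
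\begin{equation}
-\xi\varepsilon a_j\mu_i+\ln\Tr\big(\sigma\ee^{\xi\varepsilon a_jH_i}\big)\le-\varepsilon a_j|\mu_i-\Tr(\sigma H_i)|+\frac{\varepsilon^2a_j^2}{2}\le-\frac{\varepsilon^2a_j^2}{2}.
\end{equation}
The relative entropy is nonnegative and is initially at most $n\ln2$. So stage $j$ ends after a finite number $m_j$ of updates, and
\begin{equation}\label{eq:budget}
\sum_jm_ja_j^2\le2n/\varepsilon^2 .
\end{equation}
Record each update by the symbol $(i,\xi)$ and the end of each stage by a separator. The record through stage $j$ is a word of length $\ell_j=j+m_1+\dots+m_j$ over $2M+1$ symbols. For each $r\le j$, it determines the values $\nu^{(r)}_i=\Tr(\sigma H_i)$ at the end of stage $r$, which satisfy $|\nu_i^{(r)}-\mu_i|\le\varepsilon a_r$.

\emph{Separating the scales.} Put $h_j(i)=(\nu_i^{(j)})^2$ if $j$ is the first stage with $|\nu^{(j)}_i|\ge a_j$, and $h_j(i)=0$ otherwise. The record through stage $j$ determines $h_j$. Every $i$ with $\mu_i\ne0$ has such a first stage, and at that stage $|\mu_i-\nu_i^{(j)}|\le\varepsilon|\nu_i^{(j)}|$. Hence
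\begin{equation}\label{eq:sandwich}
(1-\varepsilon)^2\sum_jh_j(i)\le\mu_i^2\le(1+\varepsilon)^2\sum_jh_j(i).
\end{equation}
If $h_j(i)\ne0$, then $|\mu_i|\le2(1+\varepsilon)a_j$. This follows from stage $j-1$ when $j\ge2$, and from $|\mu_i|\le1$ when $j=1$. Therefore $0\le h_j\le9a_j^2$.

\emph{A union bound over records.} Consider a fixed $h:\T\to[0,b]$. Exponential moments of sample sums are no larger without replacement than with replacement \cite[Theorem 4]{hoeffding}, so
\[
\E\exp\Big(\frac tb\sum_{i\in S}h(i)\Big)\le\exp\Big(\frac{p(\ee^t-1)}{b}\sum_{i\in\T}h(i)\Big).
\]
By Markov's inequality, except with probability $\ee^{-u}$,
\begin{equation}\label{eq:chernoff}
\sum_{i\in S}h(i)\le\frac{\ee^t-1}{t}\,p\sum_{i\in\T}h(i)+\frac{bu}{t}.
\end{equation}
Apply this to every record that arises from some state. For a record of length $\ell$ ending with stage $j$, take $h=h_j$, $b=9a_j^2$ and $u=\ell\ln(4M+2)+\ln(1/\delta)$. The total failure probability is at most $\delta\sum_{\ell\ge1}2^{-\ell}=\delta$.

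On the remaining event, take any $\rho$ and sum Eq.~(\ref{eq:chernoff}) over its stages. We have $\sum_j9a_j^2=3$, and Eq.~(\ref{eq:budget}) gives
\[
\sum_j9a_j^2\ell_j=4+12\sum_jm_ja_j^2\le25n/\varepsilon^2 .
\]
Now Eq.~(\ref{eq:sandwich}) and $(1+\varepsilon)^2\le16/9$ yield Eq.~(\ref{eq:sampling}).
\end{proof}

Take $\delta=n^{-4}$, and note that $M\le n^4$ and $n\ln n=xn^2/K$. With $\varepsilon=1/3$ and $t=\ln(\ee+x)$, Lemmas \ref{lem:base} and \ref{lem:sampling} give $\beta(S)=O(n^2s(x)/K)$.

If $x=o(1)$, take $\varepsilon=t=x^{1/4}$ instead. The last term of Eq.~(\ref{eq:sampling}) is then $O(x^{1/4}n^2/K)$, so $\beta(S)\le(1+o(1))n^2/(2K)$. Eq.~(\ref{eq:chibeta}) gives $\chi(S)\ge(1-o(1))2M/n^2$. Since $|\Lambda|=(1-o(1))n^4/4$, Eq.~(\ref{eq:nogain}) follows from Lemma \ref{lem:base}.

\subsection{Upper bound on the number of groups}

If $x<1000$, the bound $\chi(S)\le\chi(\T)=O(n^2)$ suffices. Assume from now on that $x\ge1000$. We must show that $\chi(S)=O(n^2\ln x/x)$.

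Let $S^+$ contain each element of $\Lambda$ independently with probability $2p$. Except with probability $\ee^{-pM/4}$, it contains at least $pM$ elements of $\T$. We may therefore couple the two sets so that $S\subseteq S^+$ outside this event, and it is enough to bound $\chi(S^+)$.

Suppose first that $K\ge n^{1.1}$. Each Majorana operator occurs in at most $n^3/2$ terms of $\Lambda$. Since $n^3/K\ge\ln n$, a Chernoff bound shows that, with probability $1-O(n^{-4})$, each occurs in at most $\Delta=O(n^3/K)$ terms of $S^+$. Terms with no common Majorana operator commute, so greedy coloring gives $\chi(S^+)\le4\Delta$. This is $O(n^2\ln x/x)$ because $\ln x\ge0.1\ln n$.

The remaining range is handled by the next lemma. Given a list of perfect matchings of $[n]$ and a graph $G$ on $[n]$, let $\cov(G)$ be the least number of listed matchings whose union contains $G$.

\begin{lemma}[A short list of matchings]\label{lem:list}
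Let $x\ge1000$ and $K\le n^{1.1}$. There is a list of $O(n^{3/2})$ perfect matchings that covers the complete graph and satisfies $\E\cov(G)=O(n\ln x/x)$ for the binomial random graph $G=G(n,2p)$.
\end{lemma}

\begin{proof}
Take $\lceil n^{3/2}\rceil$ independent uniform perfect matchings, together with $n-1$ fixed ones that partition the complete graph. It suffices to bound the expectation over both the list and $G$.

Put $u_0=2pn=2\ln n/x$, so that $u_0n\ge n^{0.9}$. With probability $1-o(1/n)$, the graph $G$ has at most $u_0n$ edges and maximum degree at most $\ln^2n$. Since $\cov(G)\le n-1$ always, events of probability $o(1/n)$ can be ignored. Fix such a $G$.

Scan the random matchings in order until fewer than $u_0n/\ln n$ edges of $G$ are uncovered. When $un$ edges are uncovered, set
\[
y=\frac{\ln n}{u},\qquad d=\Big\lceil\frac{\ln n}{40\ln y}\Big\rceil,
\]
and accept the next matching if the number $X$ of uncovered edges in it is at least $d$. During the scan $500\le y\le n^{0.1}\ln^2n$. So for large $n$ we have $2d\le\ln n$ and $d\ln y\le0.13\ln n$.

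We first bound the acceptance probability. A uniform perfect matching contains $j$ given disjoint edges with probability $\prod_{r=1}^j(n-2r+1)^{-1}$, which lies between $n^{-j}$ and $(2\ee/n)^j$. The uncovered graph contains at least $(un-2d\ln^2n)^d/d!\ge(un/2d)^d$ sets of $d$ disjoint edges. Hence
\begin{equation}
\E\binom Xd\ge\Big(\frac{u}{2d}\Big)^d\ge y^{-d},\qquad
\E\binom Xd^2\le\E4^X=\sum_j3^j\,\E\binom Xj\le\sum_j\frac{(6\ee u)^j}{j!}\le\ee^{17u}.
\end{equation}
By Cauchy--Schwarz and $u\le\ln n/500$,
\[
\Pr(X\ge d)\ge y^{-2d}\ee^{-17u}\ge n^{-0.3}.
\]
This holds conditionally on the past. At most $u_0n\le n\ln n$ acceptances are needed, and there are at least $n^{3/2}$ trials. The scan therefore reaches its target except with probability $\ee^{-\Omega(n^{1.2})}$.

We now count the accepted matchings. While $2^{-j-1}u_0<u\le2^{-j}u_0$, we have $y\le2^jx$, so each acceptance covers at least $\ln n/(40\ln(2^jx))$ new edges. Each edge left after the scan is covered by one of the fixed matchings. In total,
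\begin{equation}
\cov(G)\le\sum_{j\ge0}2^{-j}u_0n\,\frac{40\ln(2^jx)}{\ln n}+\frac{u_0n}{\ln n}=O\Big(\frac{n\ln x}{x}\Big).
\end{equation}
\end{proof}

Fix such a list $A_1,A_2,\dots$, and fix a minimum cover for every graph on $[n]$. The graphs $G_f=\{e:(e,f)\in S^+\}$, one for each pair $f$, are independent copies of $G(n,2p)$. Let $F_l$ be the set of pairs $f$ for which $A_l$ is used in the cover of $G_f$. Then $F_l$ is a binomial random graph on $[n]$ with some edge probability $r_l$, and $\sum_lr_l=\E\cov(G)$.

By Chernoff and union bounds, with probability $1-O(n^{-4})$ every $F_l$ has maximum degree at most $2nr_l+O(\ln n)$. Greedy edge coloring then splits $F_l$ into at most $4nr_l+O(\ln n)$ matchings. For each of these matchings $A'$, the terms in $A_l\times A'$ commute, because two edges of a matching are equal or disjoint. These products cover $S^+$. Consequently
\begin{equation}
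\chi(S^+)\le4n\,\E\cov(G)+O(n^{3/2}\ln n)=O\Big(\frac{n^2\ln x}{x}\Big),
\end{equation}
where the last step uses $x\le n^{0.1}\ln n$. This completes the proof of Theorem \ref{thm:law}. \qed

\section{Proof of Theorem \ref{thm:shots}}\label{app:shots}

The first claim follows from Lemma \ref{lem:base}, Eq.~(\ref{eq:law}) and the bounds
\begin{equation}\label{eq:copies}
\frac{|S|}{32\epsilon^2\beta(S)}\le N_\epsilon(S)\le\chi(S)\lceil\epsilon^{-2}\rceil ,
\end{equation}
which hold for every nonempty $S$. For the upper bound, measure each group $\lceil\epsilon^{-2}\rceil$ times.

The lower bound is a version of the argument of Ref.~\cite{cchl}. Run an $N$-copy protocol on $\mathbb I/2^n$ and on $(\mathbb I+4\epsilon H_i)/2^n$, and call the outcome distributions $\mathbb P_0$ and $\mathbb P_i$. Let $\sigma_t$ be the POVM element observed at step $t$, divided by its trace, and put $z_{t,i}=4\epsilon\Tr(\sigma_tH_i)$. The likelihood ratio of step $t$ is $1+z_{t,i}$. We have $|z_{t,i}|\le1/2$, and $\E_0z_{t,i}=0$ because $H_i$ is traceless. Using $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$,
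\begin{equation}
\sum_{i\in S}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\sum_{t=1}^N\E_0\sum_{i\in S}z_{t,i}^2\le16\epsilon^2N\beta(S).
\end{equation}
Comparing the estimate of $\Tr(\rho H_i)$ with $2\epsilon$ distinguishes the two states with error at most $1/4$ on each. So $\mathbb P_0$ and $\mathbb P_i$ have total variation distance at least $1/2$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/2$. This proves Eq.~(\ref{eq:copies}).

For the second claim, put $\alpha_*=\max_i|\alpha_i|$. Every commuting group $g\subseteq S$ has $\|\alpha_g\|\le\alpha_*\sqrt{\beta(S)}$, so $\|\alpha_g\|\ge\|\alpha_g\|^2/(\alpha_*\sqrt{\beta(S)})$. Summing over groups, and using Cauchy--Schwarz for the upper bound, we obtain
\begin{equation}
\frac{\|\alpha_S\|^4}{\alpha_*^2\beta(S)}\le V(S)\le\chi(S)\|\alpha_S\|^2 .
\end{equation}
By assumption $\|\alpha\|^2=\Theta(n^4\alpha_*^2)$, so $V(\T)=\Theta(n^2\|\alpha\|^2)$. Moreover $\sum_k\|\alpha_{S_k}\|^2=\|\alpha\|^2$ and $\sum_k\|\alpha_{S_k}\|^4\ge\|\alpha\|^4/K$. Eq.~(\ref{eq:law}) then gives $\sum_kV(S_k)=\Theta(n^2\|\alpha\|^2/s(x))$. \qed

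\section{Proof of Theorem \ref{thm:slope}}\label{app:slope}

We analyze a slightly more general dealing step, which is needed again in Appendix \ref{app:tradeoff}. Start from a random partition of the terms into $B\ge2$ bins, and fix an integer $1\le\ell\le B$. Independently number the bins $0,\dots,B-1$ in uniformly random order. Place each term of the bin numbered $j$ at an independent uniform point of the arc $[j,j+\ell)$ in $\mathbb R/B\mathbb Z$. Processor $k$ takes the arc $[(k-1)pB,kpB)$.

\begin{lemma}[Dealing bins]\label{lem:deal}
Each share meets at most $pB+\ell+1$ bins and contains each term with probability $p$. For $v\in\mathbb R^\T$, let $Y_b$ be the sum of $v$ over bin $b$, and let $\bar Y=B^{-1}\sum_iv_i$. Then
\begin{equation}\label{eq:deal}
\Var\Big(\sum_{i\in S_k}v_i\Big)=\big(p(1-p)-\omega\big)\|v\|^2+\frac{\omega B}{B-1}\,\E\sum_b(Y_b-\bar Y)^2
\end{equation}
for a number $\omega$ with $0\le\omega\le\min\{p(1-p),\,p^2B/\ell\}$.
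\end{lemma}

\begin{proof}
Let $w_j$ be the fraction of $[j,j+\ell)$ that lies in the arc of processor $k$. At most $pB+\ell+1$ of the $w_j$ are nonzero, and $w_j\le\min\{1,pB/\ell\}$. Each point of the circle lies in exactly $\ell$ of the arcs $[j,j+\ell)$, so the $w_j$ have average $p$. This gives the inclusion probability, and it gives the stated bounds for $\omega=B^{-1}\sum_jw_j^2-p^2$.

Condition on the bins and on their numbering $j(b)$. The terms are then assigned independently, and the conditional variance has expectation $(p-p^2-\omega)\|v\|^2$. The conditional mean is $\sum_bw_{j(b)}Y_b$. Over the random numbering, this has mean $p\sum_iv_i$, which does not depend on the bins, and variance $\frac{\omega B}{B-1}\sum_b(Y_b-\bar Y)^2$. The law of total variance gives Eq.~(\ref{eq:deal}).
\end{proof}

The slope shuffle is the case where the bins are the slopes, $B=(q-1)/2$ and $\ell=1$. Each slope consists of $q$ lines, so $\chi(S_k)\le q(pB+2)$, as claimed.

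For the variance, extend $v$ by zero to all pairs $(e,f)$ of two-element subsets of $[q]$. We use the standard decomposition of the permutation representation of the symmetric group on these subsets \cite{godsil}. It is the sum of three inequivalent irreducible representations, of dimensions $1$, $q-1$ and $q(q-3)/2$. The first two are together spanned by the indicator vectors of the stars $\{e:a\in e\}$. Let $\Pi$ be the real orthogonal projector onto the third.

Let $\psi$ be a nontrivial character of $\F_q^*/\{\pm1\}$. Define $z_{\{a,b\}}=\psi(\pi(a)-\pi(b))$, and define $z'$ in the same way from $\pi'$. The vector $z$ is orthogonal to every star, because
\[
\sum_{b\ne a}\psi(\pi(a)-\pi(b))=\sum_{u\in\F_q^*}\psi(u)=0 .
\]
The matrix $\E[zz^\dagger]$ commutes with all permutations of $[q]$ and has trace $q(q-1)/2$. By Schur's lemma,
\begin{equation}
\E[zz^\dagger]=\kappa\Pi,\qquad\kappa=\frac{q-1}{q-3}.
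\end{equation}
The Fourier coefficient of the bin sums at $\psi$ is $\sum_bY_b\psi(b)=\sum_{e,f}v_{(e,f)}\bar z_ez'_f$. Since $\pi$ and $\pi'$ are independent, its mean squared modulus is $\kappa^2v^\top(\Pi\otimes\Pi)v\le\kappa^2\|v\|^2$. There are $B-1$ nontrivial characters, so Parseval's identity gives
\[
\E\sum_b(Y_b-\bar Y)^2\le\frac{B-1}{B}\,\kappa^2\|v\|^2 .
\]
By Eq.~(\ref{eq:deal}), the variance is at most $(p(1-p)+\omega(\kappa^2-1))\|v\|^2\le\kappa^2p(1-p)\|v\|^2$. \qed

\section{Proof of Theorem \ref{thm:tradeoff}}\label{app:tradeoff}

\subsection{Lower bound}

Let $S=S_1$ be a share of a $\lambda$-balanced rule. Some share is nonempty, so $\max_k\chi(S_k)\ge1$. Also $\E\chi(S)\ge pM/\beta(\T)=\Omega(n^2/K)$. It remains to obtain the last term of Eq.~(\ref{eq:tradeoff}).

Identify each term with its set $P$ of four Majorana operators. Let $g$ be a commuting group, and let $d_g(a)$ count its terms that contain the operator $a$. Any $P,Q\in g$ have $|P\cap Q|\in\{0,2,4\}$. Cauchy--Schwarz over the $2n$ operators therefore gives
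\begin{equation}\label{eq:pairs}
\frac{(4|g|)^2}{2n}\le\sum_ad_g(a)^2=\sum_{P,Q\in g}|P\cap Q|\le2\sum_{P,Q\in g}\binom{|P\cap Q|}{2}.
\end{equation}
For an unordered pair $J$ of Majorana operators, let $d_S(J)$ count the terms of $S$ that contain $J$. Put
\[
Z=\sum_Jd_S(J)^2=\sum_{P,Q\in S}\binom{|P\cap Q|}{2}.
\]
Sum Eq.~(\ref{eq:pairs}) over an optimal grouping of $S$, and use $|S|^2\le\chi(S)\sum_g|g|^2$. This yields $|S|^2\le n\chi(S)Z/4$. Taking square roots and expectations, and applying Cauchy--Schwarz once more,
\begin{equation}
(pM)^2\le\frac n4\,\E\chi(S)\,\E Z .
\end{equation}
Balance gives $\E d_S(J)^2\le p^2d_\T(J)^2+\lambda p\,d_\T(J)$. Since $d_\T(J)\le n^2$ and $\sum_Jd_\T(J)=6M$, we get $\E Z\le6pM(pn^2+\lambda)$. Hence
\begin{equation}
\E\chi(S)\ge\frac{2M}{3n(n^2+\lambda K)}=\Omega\Big(\frac{n^3}{n^2+\lambda K}\Big).
\end{equation}

\subsection{Upper bound}

If $\lambda K\le n^2$, use the slope shuffle. It is $2$-balanced for large $n$ and needs $O(n^2/K+n)$ groups, which matches Eq.~(\ref{eq:tradeoff}).

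If $\lambda K>n^2$, apply Lemma \ref{lem:deal} with the $B=q(q-1)/2$ lines as bins and
\[
\ell=\Big\lceil\frac{4qB}{\lambda K}\Big\rceil .
\]
We have $\ell\le B$ for large $n$. Each share then needs at most $pB+\ell+1=O(1+n^2/K+n^3/(\lambda K))$ groups, as required.

It remains to check that this rule is $\lambda$-balanced. The sum of $v$ over a fixed line is $Y=\sum_ev_{(e,\phi(e))}$, where $\phi$ is a uniformly random permutation of $[q]$, and $\E Y=\bar Y$. View $v$ as a matrix indexed by pairs. Let $v_1$ and $v_2$ be its diagonal blocks on the two nontrivial irreducible representations of Appendix \ref{app:slope}. Schur orthogonality gives
\begin{equation}
\Var Y=\frac{\|v_1\|_F^2}{q-1}+\frac{\|v_2\|_F^2}{q(q-3)/2}\le\frac{\|v\|^2}{q-1}.
\end{equation}
Thus $\E\sum_b(Y_b-\bar Y)^2\le q\|v\|^2/2$. Substitute this into Eq.~(\ref{eq:deal}), and use $B/(B-1)\le2$ and $\omega\le p^2B/\ell\le\lambda p/(4q)$. Since $1-p\ge1/2$ and $\lambda\ge2$,
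\begin{equation}
\Var\Big(\sum_{i\in S_k}v_i\Big)\le\Big(p(1-p)+\frac{\lambda p}{4}\Big)\|v\|^2\le\Big(1+\frac\lambda2\Big)p(1-p)\|v\|^2\le\lambda\,p(1-p)\|v\|^2 .
\end{equation}
This completes the proof. \qed

\end{document}
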